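# Invariant Parallelotopes of Linear Systems Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template-based verification fixes the number of linear inequalities in an invariant and searches for their coefficients. We determine how hard this search is for one stable linear system $\dot x=Ax$ in $n$ dimensions and bounded invariants $\|Fx\|_\infty\le 1$. An invariant with $n$ rows, a parallelotope, exists exactly when $A$ is similar to a diagonally dominant matrix with non-positive diagonal. Tiwari asked for a description of these matrices by their eigenvalues. We prove that this question is universal. Every system of non-strict integer polynomial inequalities on a box can be turned, in polynomial time, into a stable rational matrix that has an invariant parallelotope over a field $K\subseteq\mathbb R$ if and only if the inequalities have a solution in $K$. Over the reals, the existence problem is therefore complete for the existential theory of the reals, and for infinitely many $n$ every criterion made of polynomial inequalities needs degree $2^{\Omega(\sqrt n)}$. Over the rationals it is equivalent to Hilbert's tenth problem over $\mathbb Q$. By recent preprints on that problem, it is then undecidable, even for a fixed one-parameter family of systems.

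## 1 Introduction

Conjunctions of linear inequalities are attractive invariants for continuous and hybrid systems, because a verifier can manipulate them in linear arithmetic. Their cost depends on the number of inequalities. So the basic question, already for a single system $\dot x=Ax$, is whether a given number suffices.

Following Tiwari [20], we call an invariant $\|Fx\|_\infty\le1$, where $F$ has $s$ rows, a *$2s$-LI*. We consider bounded ones, so $s\ge n$. Tiwari gave a sufficient condition and a necessary condition for their existence, both in terms of the eigenvalues of $A$, and asked whether the gap between them can be closed. He singled out the case $s=n$. There one must recognize the matrices that are similar to a *B-matrix*, that is, to a diagonally dominant matrix with non-positive diagonal.

Our main result (Theorem 1) is that the case $s=n$ already contains all bounded polynomial feasibility problems, over every subfield of $\mathbb R$. It has the following consequences, all for stable systems.

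1. With real coefficients, existence of a bounded $2n$-LI is $\exists\mathbb R$-complete (Theorem 2).
2. With rational coefficients, which are the ones a linear arithmetic solver accepts, existence is equivalent to Hilbert's tenth problem over $\mathbb Q$. By the preprints [19, 3] it is undecidable, and by [3] this holds in a fixed dimension (Theorem 3). The system has no guards, no jumps and no safety target.
3. An exact criterion cannot be simple, whatever the relations between complexity classes. Every compact semialgebraic set appears as a parameter region, criteria need polynomials of degree $2^{\Omega(\sqrt n)}$ for infinitely many $n$, and the invariant can be forced to involve any real algebraic number (Theorem 4).
4. The problem remains NP-hard when the answer is promised to hold with an exponentially small margin. So it is NP-hard to decide whether a strictly contracting parallelotope exists (Theorem 5).

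These results concern the exact number of inequalities. We make no claim about approximating that number.

The main obstacle is that the entries of a B-matrix have arbitrary signs and its diagonal is free. Cycles of the matrix can cancel in the characteristic polynomial, so the spectrum seems to say little about them. We construct spectra for which any such cancellation violates diagonal dominance.

## 2 Preliminaries

### 2.1 Invariants and B-matrices

Throughout, $K$ is a subfield of $\mathbb R$. A matrix is *stable* if its eigenvalues have negative real parts. A *bounded $2s$-LI over $K$* for $A\in\mathbb R^{n\times n}$ is a set $\|Fx\|_\infty\le1$ that is positively invariant for $\dot x=Ax$, where $F\in K^{s\times n}$ has rank $n$.

For a real square matrix $X$, let
$$\mu(X)=\max_i\Big(X_{ii}+\sum_{j\ne i}|X_{ij}|\Big).$$
Then $X$ is a B-matrix iff $\mu(X)\le0$. Recall that $\mu(X)$ is the least $\rho$ such that $\|e^{tX}\|_\infty\le e^{\rho t}$ for all $t\geq 0$.

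**Proposition 1 ([20, Proposition 4]).** *The set $\|Fx\|_\infty\le1$ is invariant iff $FA=XF$ for some B-matrix $X$.*

In particular, $A\in K^{n\times n}$ has a bounded $2n$-LI over $K$ iff it is similar over $K$ to a B-matrix.

If $A$ is stable, every bounded $2s$-LI also defines a polyhedral Lyapunov function in the sense of [20]: $\|Fx(t)\|_\infty$ decreases strictly along nonzero trajectories. Otherwise some analytic function $F_{i,*}x(t)$ would be a nonzero constant, although $x(t)\to0$. So our results apply to these functions too.

### 2.2 Cycles of a Matrix

A *cycle* of an $n\times n$ matrix $R$ is a cyclic sequence $c=(i_1,\dots,i_k)$ of $k\ge1$ distinct indices. Its length is $k$ and its weight is $w(c)=R_{i_1i_2}\cdots R_{i_ki_1}$. It is *short* if $k<n$, and *positive* or *negative* according to the sign of its weight.

A *packing* $\mathcal C$ is a set of pairwise disjoint cycles. We write $\#\mathcal C$ for their number, $|\mathcal C|$ for their total length, and $w(\mathcal C)$ for the product of their weights. Then
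$$\det(I-tR)=\sum_{\mathcal C}(-1)^{\#\mathcal C}\,w(\mathcal C)\,t^{|\mathcal C|}.\tag{1}$$
For $n\ge3$ there are at most $e\cdot n!\le n^n$ packings, and hence at most $n^n$ cycles.

### 2.3 The Decision Problem

**Definition 1 (Bounded $2s$-LI problem over $K$).** Given a rational matrix $A$ and a number $s$ in unary, decide whether $A$ has a bounded $2s$-LI over $K$.

A *constraint system* $\Phi(y,x)$ is a finite conjunction of inequalities $f(y,x)\ge0$. Each $f$ is an integer polynomial, written as a sum of monomials with unary exponents. An equation counts as two inequalities. The $y_1,\dots,y_d$ are parameters, and $d=0$ is allowed. We call $\Phi(y,\cdot)$ *solvable in $K$* if it has a solution $x$ with all coordinates in $K\cap[-1,1]$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP.

## 3 Motivation and Related Work

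Infinity-norm Lyapunov functions have long been used in robust control [12, 4]. In the given coordinates, box invariance is easy to check [1]. The difficulty is the choice of coordinates. Kousoulidis and Forni [13] search numerically for polyhedral Lyapunov functions of a fixed size, and Tiwari [20] bounds the size from above and below using eigenvalues. We know of no earlier hardness result for this problem with a single linear differential equation.

Existence of separating invariants is undecidable for semilinear invariants of nondeterministic affine programs [10], and for polyhedral invariants of programs with linear guards [17]. In those problems the size of the invariant is unbounded. With a fixed number of inequalities and real coefficients, existence is decidable by quantifier elimination, as noted in [16]. Theorem 3 concerns a fixed number of inequalities and rational coefficients.

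The closest techniques come from nonnegative matrices. Borobia and Canogar [6] proved that the real nonnegative inverse eigenvalue problem is NP-hard. Liu [14] proved that minimal positive realization is $\exists\mathbb R$-complete. Several devices that we use appear in his proof: vanishing coefficients exclude cycles, exponents with distinct pair sums separate constraints, and long cycles of a Hessenberg matrix absorb slack. The underlying cycle calculus is that of Torre-Mayo et al. [21]. In Liu's problem nonnegativity is given, and the impulse response forces the Hessenberg form. We are given neither. Lemmas 4 and 5 supply the signs, and Lemma 6 replaces the Hessenberg form.

Lemma 4 is a stability version of the polygon argument of Dmitriev and Dynkin [7]. Lemma 1 uses von Staudt's constructions, as do proofs of Mnëv's universality theorem [15].

## 4 Linear Systems that Encode Polynomial Inequalities

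**Theorem 1 (Universality).** *From a constraint system $\Phi(y,x)$ one can compute, in polynomial time, rational $n\times n$ matrices $A_0,\dots,A_d$ such that $A(y)=A_0+\sum_h y_hA_h$ has the following properties.*

*(a) For all $y\in[-1,1]^d$, the matrix $A(y)$ is stable and has distinct eigenvalues. The coefficients of its characteristic polynomial are affine in $y$.*

*(b) For every field $K\subseteq \mathbb R$ and every $y\in(K\cap[-1,1])^d$, the matrix $A(y)$ has a bounded $2n$-LI over $K$ iff $\Phi(y,\cdot)$ is solvable in $K$.*

We first rewrite $\Phi$ as a problem about inner products. We then define the linear system and synthesize an invariant from a solution. Finally we recover a solution from an arbitrary invariant.

### 4.1 From Polynomials to Inner Products

Let $C$ be a symmetric $N\times N$ matrix with entries in $[0,1]$. We call $C$ *feasible in $K$* if there are probability vectors $\pi_1,\dots,\pi_N\in K^4$ with $\langle\pi_j,\pi_k\rangle\le C_{jk}$ for all $j,k$.

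**Lemma 1.** *From $\Phi$ one can compute, in polynomial time, a symmetric matrix $C(y)$ of rational affine functions with values in $[0,1]$ on $[-1,1]^d$, such that for $y\in(K\cap[-1,1])^d$, $C(y)$ is feasible in $K$ iff $\Phi(y,\cdot)$ is solvable in $K$. Its order $N$ is linear in the number of variables and arithmetic operations in $\Phi$.*

*Proof.* Divide each nonzero polynomial by the sum of the absolute values of its coefficients. Introduce variables for the coefficients, the parameters, the partial products and the partial sums. All of them stay in $[-1,1]$. We may thus assume that the constraints have the forms
$$x_i+x_j=x_k,\qquad x_ix_j=x_k,\qquad x_i=c,\qquad x_i\ge0,$$
where $c$ is a parameter or a rational in $[-1,1]$.

We express these by upper bounds on inner products of unknown vectors in $K^3$. The vectors come in pairs $u,u'$, and $u$ is *matched* if $u'=-u$. The *equation* $\langle u,v\rangle=g$ stands for the four bounds
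$$\langle u,v\rangle\le g,\quad\langle u',v'\rangle\le g,\quad\langle u,v'\rangle\le-g,\quad\langle u',v\rangle\le-g.$$
Their slacks add up to $-\langle u+u',v+v'\rangle$. If this number is zero, all four bounds are tight. In particular, if $u$ is matched, then both $v$ and $-v'$ have inner product $g$ with $u$. Hence three equations with linearly independent matched vectors determine $v$ and make it matched.

Begin with $e_1,e_2,e_3$ and the equations $\langle e_a,e_b\rangle=1$ for $a=b$, and $0$ otherwise. The case $a=b$ gives $|e_a+e_a'|^2\le0$. So these vectors are matched and orthonormal. We use them as coordinates. We can now prescribe any coordinate of any vector, and in particular create matched constant vectors.

For each variable introduce $a_i=(*,0,1)$ and $b_i=(1,0,*)$, where $*$ is not prescribed, and the equation $\langle a_i,b_i\rangle=0$. Here $a_i+a_i'\in\mathbb Re_1$ and $b_i+b_i'\in\mathbb Re_3$, so the four bounds are tight. Writing $a_i=(x_i,0,1)$ with $x_i\in K$, they give $b_i=(1,0,-x_i)$, $a_i'=-a_i$ and $b_i'=-b_i$. The following matched vectors can then be created in order.

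| Vector | Prescribed coordinates | Orthogonal to |
|---|---|---|
| $d_i=(x_i,x_i,1)$ | third | $b_i$ and $(1,-1,0)$ |
| $h_i=(0,1,-x_i)$ | first, second | $d_i$ |
| $(x_i,x_j,1)$ | third | $b_i$ and $h_j$ |
| $(1,1,-x_k)$ | first, second | $a_k$ |
| $(1,x_i,1)$ | first, third | $h_i$ |
| $(x_i,-1,0)$ | second, third | $(1,x_i,1)$ |

Addition is the equation $\langle(x_i,x_j,1),(1,1,-x_k)\rangle=0$. Multiplication is $\langle(x_i,-1,0),(x_j,x_k,1)\rangle=0$. The constraints $x_i=c$, $x_i\ge0$ and $-1\le x_i\le1$ are equations or bounds between $a_i$ and constant vectors. We use fresh vectors for each constraint, so each pair of vectors receives at most one bound $G_{jk}$. It lies in $[-1,1]$ and is a constant or $\pm y_h$.

Vectors in $K^3$ that satisfy these bounds give a solution of $\Phi$. Conversely, a solution gives such vectors, with all coordinates in $[-1,1]$.

Let $H$ have rows $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. The map $u\mapsto\pi=\frac14(\mathbf 1+Hu/3)$ is a bijection from $K^3$ to the vectors in $K^4$ with sum $1$. It sends $[-1,1]^3$ to probability vectors, and
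$$\langle\pi_j,\pi_k\rangle=\tfrac14\big(1+\langle u_j,u_k\rangle/9\big).$$
Put $C_{jk}=\frac14(1+G_{jk}/9)$ for the pairs with a bound, and $C_{jk}=1$ for the others. ∎

### 4.2 The Linear System and Its Invariant

Fix $C$, and add an index $0$ with $C_{0j}=C_{j0}=1/4$ for $0\le j\le N$.

Let $r$ be the least odd prime above $N$, and put $\sigma_j=2rj+(j^2\bmod r)$ for $0\le j\le N$, as in Erdős and Turán [9]. The sum $\sigma_j+\sigma_k$ determines $j+k$ and $(j^2+k^2) \bmod r$, and hence $\{j,k\}$. Let $n_0\ge10$ be the absolute constant chosen in the proof of Lemma 4. Define
$$L=40\sigma_N+4n_0,\qquad \ell_j=L-4\sigma_j,\qquad n=4L+3,$$
$$M=n^n,\qquad\varepsilon=M^{-10},\qquad\eta=M^{-11}.$$
Then $n=O(N^2)$. Each $\ell_j$ is a multiple of $4$ in $[0.9L,L]$. A sum of $i\le4$ of these numbers lies in $((i-1)L,iL]$, and a sum of five exceeds $n$. Let $\Sigma$ be the set of all sums of the $\ell_j$, with repetitions allowed. Define
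$$Q_1=\eta\sum_{j=0}^Nt^{\ell_j},\qquad Q_2=\frac{\eta^2}2\sum_{j,k=0}^N(1-C_{jk})\,t^{\ell_j+\ell_k},$$
$$q=1-Q_1+Q_2-Q_1^3,\qquad p=q+q(1)\,t^n.\tag{2}$$
Writing $\|\cdot\|_1$ for the sum of the absolute values of the coefficients, we have $\|q-1\|_1\le3n\eta\le\varepsilon/2$. Hence $\|p-1-t^n\|_1\le\varepsilon$.

Let $I+A_C$ be the companion matrix of $\chi(z)=z^np(1/z)$. Both $A_C$ and $\chi$ are affine in $C$. For any $n\times n$ matrix $X$, put
$$p_X(t)=\det\big(I-t(I+X)\big).$$

**Example 1.** The simplest analogue of (2) is $n=3$, $q=1$. It gives the eigenvalues $-2$ and $-\frac12\pm\frac{\sqrt3}2\iota$. This is the system that Tiwari used to show that his sufficient condition is not necessary [20, Example 3]. Our systems are small perturbations of its $n$-dimensional version.

**Lemma 2.** *The polynomial $\chi$ has a root within $2\varepsilon$ of each root of $z^n+1$. Hence $A_C$ is stable and has distinct eigenvalues. If $C$ has entries in $K$, then $X\in K^{n\times n}$ is similar to $A_C$ over $K$ iff $p_X=p$.*

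*Proof.* If $\zeta^n=-1$, then $|\chi(\zeta)|\le\varepsilon$ and $|\chi'(\zeta)|\ge n(1-\varepsilon)$. The identity $\chi'/\chi=\sum_j(z-z_j)^{-1}$ gives a root within $2\varepsilon$ of $\zeta$. These $n$ roots are distinct, and their real parts are at most $\cos(\pi/n)+2\varepsilon<1$. A matrix with distinct eigenvalues is similar, over the field of its entries, to its companion matrix. ∎

**Lemma 3.** *If $C$ has entries in $K$ and is feasible in $K$, then there is a B-matrix $X\in K^{n\times n}$ with $p_X=p$.*

*Proof.* Take vectors $\pi_j$ witnessing feasibility, and let $\pi_0=\frac14\mathbf 1$. Put $f_i=\eta\sum_j\pi_{j,i}t^{\ell_j}$ for $1\le i\le4$. Let $E_k$ be the $k$-th elementary symmetric polynomial in $f_1,\dots,f_4$, so that $E_1=Q_1$. Define
$$g_2=E_2-Q_2=\frac{\eta^2}2\sum_{j,k}\big(C_{jk}-\langle\pi_j,\pi_k\rangle\big)t^{\ell_j+\ell_k},$$
$$g_3=Q_1^3-E_3+g_2(f_3+f_4),\qquad g_4=E_4+(g_3-g_2f_3)f_4.$$
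Each $g_i$ has nonnegative coefficients and exponents in $((i-1)L,iL]$. Expanding gives
$$\prod_{i=1}^4(1-f_i)-g_2(1-f_3)(1-f_4)-g_3(1-f_4)-g_4=q.\tag{3}$$

Build a nonnegative $n\times n$ matrix $P$ with the following nonzero entries.

- $P_{k,k+1}=1$ for $k<n$.
- $P_{(i-1)L+\ell,\,(i-1)L+1}=\alpha$ for each term $\alpha t^\ell$ of $f_i$.
- $P_{k,1}=\alpha$ for each term $\alpha t^k$ of $g_2+g_3+g_4+q(1)t^n$.

Each cycle of nonzero weight is an interval of indices, closed by one entry of the last two kinds. Two cycles from $f_i$ and $f_{i'}$ meet iff $i=i'$. A cycle from $g_i$ meets every cycle from $f_1,\dots,f_i$ and from $g_2,g_3,g_4$, and misses those from $f_{i+1},\dots,f_4$. The cycle of length $n$ meets all others. By (1) and (3),
$$\det(I-tP)=q(t)-q(1)t^n.$$

This polynomial vanishes at $1$. For $0\le t<1$ it equals
$$q(1)(1-t^n)+q(t)-q(1)\ \ge\ (1-t^n)\big(1-2\|q-1\|_1\big)>0.$$
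So the irreducible matrix $P$ has Perron root $1$, and it has a positive eigenvector in $K^n$. After a diagonal similarity over $K$, we may assume that $P$ is stochastic. Its diagonal is zero, so $X=-I-P$ is a B-matrix. As $q$ is even and $n$ is odd, $p_X(t)=\det(I+tP)=p(t)$. ∎

### 4.3 The Spectrum Forces the Signs

Now let $X$ be any real matrix that satisfies
$$p_X=p,\qquad\mu(X)\le\delta,\qquad 0\le\delta\le M^{-66},\tag{4}$$
and put $R=I+X$. From here on, cycles are cycles of $R$. Theorem 1 needs only $\delta=0$. Positive $\delta$ is used in Theorem 5.

**Lemma 4.** *Every short cycle has $|w(c)|\le\gamma$, where $\gamma=M^{-4}$.*

*Proof.* We write $O^*(h)$ for a quantity of modulus at most $n^\kappa h$, with $\kappa$ an absolute constant. Since $\sqrt\varepsilon=n^{-5n}$, we can choose $n_0$ so that each of the finitely many $O^*(\sqrt\varepsilon)$ terms below is at most $\gamma/3$.

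Put $\varphi=\pi/(2n)$ and $\zeta=e^{2\iota\varphi}$, where $\iota^2=-1$. By Lemma 2, the B-matrix $Y=X-\varepsilon I$ has an eigenvalue $\lambda=\zeta-1+O^*(\varepsilon)$. Thus
$$\lambda=|\lambda|(-\sin\theta+\iota\cos\theta),\qquad\theta=\varphi+O^*(\varepsilon).$$
Let $Yv=\lambda v$ with $v\neq0$, and let $\Pi\subset\mathbb C$ be the convex hull of the points $\pm v_j$. As $\lambda$ is not real, $\Pi$ is not a segment. If a real linear functional $f$ satisfies $|f|\le1$ on $\Pi$ and $f(v_j)=1$, then
$$f(\lambda v_j)\le Y_{jj}+\sum_{k\ne j}|Y_{jk}|\le0.\tag{5}$$

*The polygon is nearly regular.* Let $\Pi$ have $2m\le2n$ vertices. List half of them counterclockwise as $z_1,\dots,z_m$, and put $z_{m+1}=-z_1$. Write $z_{j+1}=\rho_je^{\iota\alpha_j}z_j$ with $\rho_j>0$ and $0<\alpha_j<\pi$. Then $\sum\alpha_j=\pi$ and $\prod\rho_j=1$.

The functional equal to $1$ on the edge $z_jz_{j+1}$ has the form $(a+\iota b)z_j\mapsto a+\beta_jb$. By (5), $\beta_j\le\tan\theta$. Evaluating the functional at $z_{j+1}$ gives
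$$0<1/\rho_j=\cos\alpha_j+\beta_j\sin\alpha_j\le\cos(\alpha_j-\theta)/\cos\theta.$$
So $|\alpha_j-\theta|<\pi/2$ and $-\log\rho_j\le h(\alpha_j)$, where $h(\alpha)=\log\big(\cos(\alpha-\theta)/\cos\theta\big)$. Put $\alpha_j=0$ and $\rho_j=1$ for $m<j\le n$; the inequality remains true. Since $h''\le-1$ and the $\alpha_j$ have mean $2\varphi$,
$$0\le\sum_{j=1}^nh(\alpha_j)\le nh(2\varphi)-\frac12\sum_{j=1}^n(\alpha_j-2\varphi)^2.$$
Here $h(2\varphi)=O^*(\varepsilon)$. Hence $\alpha_j=2\varphi+O^*(\sqrt\varepsilon)$ for all $j$, and so $m=n$. The numbers $\log\rho_j$ have sum zero and are at least $-h(\alpha_j)=O^*(\sqrt\varepsilon)$. Thus $\rho_j=1+O^*(\sqrt\varepsilon)$.

Conjugation by a signed permutation matrix preserves (4) and the weights of cycles. After such a conjugation and a scaling of $v$, we have $v_j=\zeta^j+O^*(\sqrt\varepsilon)$ for all $j$.

*The matrix is nearly a signed cycle.* The trace of $Y$ is $-n-n\varepsilon$, and $Y$ is a B-matrix, so its entries are at most $2n$ in modulus. Row $j$ of $Yv=\lambda v$ therefore gives
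$$\sum_kY_{jk}\zeta^{k-j}=\zeta-1+O^*(\sqrt\varepsilon).\tag{6}$$
Apply $f(z)=\operatorname{Re}(ze^{-\iota\varphi})/\cos\varphi$. We have $f(1)=f(\zeta)=1$. For $l\not\equiv0,1\pmod n$,
$$|f(\zeta^l)|\le\frac{\cos3\varphi}{\cos\varphi}=1-4\sin^2\varphi\le1-\frac4{n^2}.$$
Reading indices modulo $n$ and using $\mu(Y)\le0$, we obtain $\sum_{k\ne j,j+1}|Y_{jk}|=O^*(\sqrt\varepsilon)$. The real and imaginary parts of (6) then give $Y_{jj}=-1+O^*(\sqrt\varepsilon)$ and $|Y_{j,j+1}|=1+O^*(\sqrt\varepsilon)$.

So the entries $R_{j,j+1}$ have modulus at most $1+1/n$, and all other entries of $R$ have modulus at most $\gamma/3$. Every short cycle uses one of the latter. ∎

Call a short cycle *regular* if it is positive and its length lies in $\Sigma$. The next lemma is the key step. It uses the particular leading coefficient $q(1)$ in (2), and the congruence $n\equiv3\pmod4$.

**Lemma 5.** *Every short cycle that is not regular has $|w(c)|\le2M\sqrt\delta$. In particular, its weight is zero if $X$ is a B-matrix.*

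*Proof.* Let $\nu$ be the sum of $|w(c)|$ over the negative cycles of lengths $2,\dots,n-1$. By Lemma 4, $\nu\le1$. Write $p_k$ for the coefficients of $p$. Call a packing *composite* if it has at least two cycles. All its cycles are then short.

*Step 1: bounds in terms of $\nu$.* From $p_1=p_2=0$ we get $\operatorname{tr}R^2=0$. Hence $\sum_iR_{ii}^2\le2\nu$. If $c$ has length $k\notin\Sigma$ with $2\le k<n$, then $p_k=0$, and (1) gives
$$|w(c)|\le\nu+\sum_{\mathcal C\text{ composite},\ |\mathcal C|=k}|w(\mathcal C)|.\tag{7}$$

Let $Z$ be the largest $|w(c)|$ among short cycles with length outside $\Sigma$. Every packing in (7) contains such a cycle. So $Z\le\max(\sqrt{2\nu},\,\nu+M\gamma Z)$, and therefore $Z\le2\sqrt\nu$.

Let $V$ be the largest $|w(c)|$ among short cycles with length $\equiv2$ or $3\pmod 4$. A composite packing with such a total length contains either one of these cycles or two cycles of length $\equiv1$. Since $\Sigma\subseteq4\mathbb Z$, (7) gives $V\le\nu+M(\gamma V+Z^2)$. Therefore $V\le10M\nu$.

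A composite packing of length $n\equiv3$ contains either a cycle of length $\equiv2$ or $3$, or three cycles of length $\equiv1$. Hence
$$|w(\mathcal C)|\le\gamma\max(V,Z^2)\le10M\gamma\nu\qquad(\mathcal C\text{ composite},\ |\mathcal C|=n).\tag{8}$$

*Step 2: diagonal dominance bounds $\nu$.* Obtain $\hat R$ from $R$ by replacing the off-diagonal entries by their absolute values, and let $\hat w$ denote its weights. By (2), $p_n=\sum_{k<n}p_k$. Adding $p_n-\sum_{k<n}p_k=0$ to the expansion (1) of $\det(I-\hat R)$ gives
$$\det(I-\hat R)=\sum_{|\mathcal C|<n}(-1)^{\#\mathcal C}\big(\hat w(\mathcal C)-w(\mathcal C)\big)+\sum_{|\mathcal C|=n}(-1)^{\#\mathcal C}\big(\hat w(\mathcal C)+w(\mathcal C)\big).$$

Single cycles contribute exactly $-2\nu$ to the first sum, and at most $0$ to the second. A composite packing contributes to the first sum only if it contains a negative cycle of length at least two, and then it contributes at most $2\gamma\nu$. By (8), it contributes at most $20M\gamma\nu$ to the second sum. Thus
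$$\det(I-\hat R)\le-2\nu+20M^2\gamma\nu\le-\nu.$$

On the other hand, $(1+\delta)I-\hat R$ is diagonally dominant with nonnegative diagonal, so its determinant is nonnegative. By (1) and Lemma 4, that determinant differs from $\det(I-\hat R)$ by at most $M((1+\delta)^n-1)\le M^2\delta$. Hence $\nu\le M^2\delta$.

A short cycle that is not regular has $|w(c)|\le\max(\nu,Z)\le2\sqrt\nu$, and the lemma follows. ∎

### 4.4 Recovering a Solution

For probability distributions $D,D'$ on cycles, let $\operatorname{meet}(D,D')$ be the probability that independent samples from them share an index.

**Lemma 6.** *Let $\mathcal V$ be a set of at most $M$ cycles, no five of which are pairwise disjoint. Let $D_0,\dots,D_N$ be distributions on $\mathcal V$ with $\operatorname{meet}(D_0,D_j)\le\frac14+\xi$ for $0\le j\le N$. Suppose that $0<\tau\le1/(8M)$ and $0\le\sqrt\xi\le\tau^2/(48M)$. Then the cycles with $\max_jD_j(c)\ge\tau$ can be partitioned into four classes, each consisting of pairwise intersecting cycles.*

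*Proof.* The Motzkin–Straus theorem [18] says that, in a graph without a clique of size five, two independent samples from any distribution on the vertices are adjacent with probability at most $3/4$. Thus $\operatorname{meet}(D,D)\ge1/4$ for every distribution $D$ on $\mathcal V$.

Let $b(c)$ be the $D_0$-mass of the cycles that meet $c$. Give $c$ mass $u$ and $D_0$ mass $1-u$ in $D$. Then
$$(1-u)^2\big(\tfrac14+\xi\big)+2u(1-u)b(c)+u^2\ge\tfrac14.$$
Taking $u=\sqrt\xi$, or $u\to0$ if $\xi=0$, gives $b(c)\ge\frac14-2\sqrt\xi$. The nonnegative function $b-\frac14+2\sqrt\xi$ has mean at most $3\sqrt\xi$ under each $D_j$. Hence
$$\max_jD_j(c)\ge\frac\tau{2M}\quad\Longrightarrow\quad b(c)\le\frac14+\frac\tau8.\tag{9}$$

Choose greedily pairwise disjoint cycles $c_1,\dots,c_4$ with $D_0(c_i)\ge\tau$. This is possible: by (9), up to three such cycles meet $D_0$-mass at most $7/8$, so some cycle of mass at least $1/(8M)$ misses them. Every cycle in $\mathcal V$ meets some $c_i$. Put it in class $i$ for the least such $i$.

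Suppose that two disjoint cycles $c,c'$ as in the statement both meet $c_i$. Extend them greedily by disjoint cycles of $D_0$-mass at least $\tau/(2M)$. When $k\le4$ cycles have been chosen, the mass that meets them is at most
$$k\Big(\frac14+\frac\tau8\Big)-\tau\le1-\frac\tau2,$$
because $c_i$ is counted twice. So the extension reaches five pairwise disjoint cycles, a contradiction. ∎

**Lemma 7.** *Assume (4). For $0\le j\le N$, let $D_j$ be the distribution on the regular cycles of length $\ell_j$ that is proportional to weight. These distributions exist, and*
$$\operatorname{meet}(D_j,D_k)\le C_{jk}+M^{25}\sqrt\delta.$$

*Proof.* By Lemmas 4 and 5, the packings that contain a non-regular cycle contribute at most $\beta=2M^2\sqrt\delta$, in modulus, to any coefficient $p_k$ with $k<n$.

A packing of regular cycles with length $\ell_j$ is a single cycle. Since $p_{\ell_j}=-\eta$, the total weight $W_j$ of these cycles satisfies $|W_j-\eta|\le\beta<\eta$. So $D_j$ exists.

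A packing of regular cycles with length $\ell_j+\ell_k$ is either a single cycle or, by the choice of the $\sigma_j$, a pair with lengths $\ell_j$ and $\ell_k$. Single cycles contribute negatively in (1). Let $T_{jk}$ be the sum of $w(c)w(c')$ over ordered pairs of disjoint regular cycles with these lengths. Comparing with $Q_2$ gives
$$T_{jk}\ge\eta^2(1-C_{jk})-2\beta,$$
both for $j\ne k$ and for $j=k$. Therefore
$$1-\operatorname{meet}(D_j,D_k)=\frac{T_{jk}}{W_jW_k}\ge1-C_{jk}-\frac{4\beta}{\eta^2}.$$
Finally, $4\beta/\eta^2\le M^{25}\sqrt\delta$. ∎

We can now assemble the proof.

*Proof of Theorem 1.* Take $C(y)$ from Lemma 1 and put $A(y)=A_{C(y)}$. The number $M$ has $O(n\log n)$ bits, so the construction takes polynomial time. Part (a) follows from (2) and Lemma 2.

If $\Phi(y,\cdot)$ is solvable in $K$, then $A(y)$ is similar over $K$ to a B-matrix, by Lemmas 1–3.

Conversely, let $A(y)$ be similar to a B-matrix $X\in K^{n\times n}$. Then (4) holds with $\delta=0$. Lemma 7 gives distributions $D_j$ with probabilities in $K$ and $\operatorname{meet}(D_j,D_k)\le C_{jk}$. No five regular cycles are pairwise disjoint, since their total length would exceed $n$. Apply Lemma 6 with $\xi=0$ and with $\tau$ below every positive probability. Let $\pi_{j,i}\in K$ be the $D_j$-mass of class $i$. Cycles in one class intersect, so
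$$\langle\pi_j,\pi_k\rangle\le\operatorname{meet}(D_j,D_k)\le C_{jk}.$$
Thus $C(y)$ is feasible in $K$, and Lemma 1 finishes the proof. ∎

## 5 Consequences for Existence and Synthesis

We begin with real coefficients.

**Theorem 2.** *The bounded $2s$-LI problem over $\mathbb R$ is $\exists\mathbb R$-complete. It is hard already for $s=n$ and stable matrices with distinct eigenvalues. The same holds for deciding whether a rational matrix is similar over $\mathbb R$ to a B-matrix.*

*Proof.* By Proposition 1, a bounded $2s$-LI exists iff there are matrices $F,G,X,T$ with
$$GF=I,\qquad FA=XF,\qquad \pm X_{ij}\le T_{ij},\qquad X_{ii}+\sum_{j\ne i}T_{ij}\le0.\tag{10}$$
This gives membership. Solvability of systems of equations $x=1$, $x+x'=x''$ and $xx'=1$, with variables in $[\frac12,2]$, is $\exists\mathbb R$-complete [2, Theorem 1]. Halve the variables and apply Theorem 1. ∎

Hilbert's tenth problem over $\mathbb Q$ asks whether an integer polynomial has a rational zero. A recent preprint [19] proves that it is undecidable. Bhargava and Burungale [3] prove the stronger statement that $\mathbb Z$ is Diophantine over $\mathbb Q$, that is, a projection of the rational solutions of a polynomial system. We use these two results only where indicated.

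**Theorem 3.** *(a) The bounded $2s$-LI problem over $\mathbb Q$ and Hilbert's tenth problem over $\mathbb Q$ are many-one reducible to each other. This remains true for $s=n$ and stable matrices that have a bounded $2n$-LI over $\mathbb R$. By [19] or [3], the problem is therefore undecidable.*

*(b) By [3], for every recursively enumerable set $E$ of positive integers there are $n$ and $A_0,A_1\in\mathbb Q^{n\times n}$ with the following property. For every integer $k\geq1$, the matrix $A_0+A_1/k$ is stable and has a bounded $2n$-LI over $\mathbb R$, and it has one over $\mathbb Q$ iff $k\in E$.*

*Proof.* (a) For rational $F$, the system (10) is linear in $G,X,T$ with rational data. If it has a real solution, it has a rational one. Writing slacks as sums of four squares turns (10) into a system of equations over $\mathbb Q$, and summing their squares gives a single equation.

Conversely, let $f(z)$ be an integer polynomial of degree $D$. Consider the constraint system
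$$x_0^{D+1}f(x/x_0)=0,\qquad 1\le2u^2\le1+x_0^2,\tag{11}$$
in the unknowns $x_0,x,u$. The first expression is a polynomial divisible by $x_0$. So (11) always has the real solution $x_0=0$, $x=0$, $u=1/\sqrt2$.

A rational solution has $x_0\ne0$, since $\sqrt2$ is irrational, and it gives the zero $x/x_0$ of $f$. A rational zero $z$ gives a rational solution in the box: take $x_0>0$ small, $x=x_0z$, and $u$ slightly above $1/\sqrt2$. Now apply Theorem 1.

(b) By the Davis–Putnam–Robinson–Matiyasevich theorem [8], $E$ is Diophantine over $\mathbb Z$. With [3], there is an integer polynomial $f(k,z)$, of degree $D$ say, that has a rational zero $z$ iff $k\in E$. Replace the first equation of (11) by $y^Dx_0^{D+1}f(1/y,x/x_0)=0$. Apply Theorem 1 with the parameter $y=1/k$. ∎

Candidate invariants can be enumerated and checked. So if $E$ is undecidable, no computable function of $k$ bounds the bit size of the smallest rational $2n$-LI for $k\in E$.

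The next theorem explains why the gap between the conditions in [20] cannot be closed by a simple formula. It needs no complexity assumption.

**Theorem 4.** *(a) For every compact semialgebraic set $S\subseteq[-1,1]^d$ there is an affine family of real $n\times n$ matrices $A(y)$, stable on $[-1,1]^d$, such that $S$ is the set of $y\in[-1,1]^d$ for which $A(y)$ is similar to a B-matrix.*

*(b) There is a constant $c>0$ such that the following holds for infinitely many $n$. Suppose that a Boolean combination of real polynomial inequalities decides similarity to a B-matrix, for all stable $n\times n$ matrices with distinct eigenvalues. Its variables may be the entries of the matrix or the coefficients of its characteristic polynomial. Then one of its polynomials has degree at least $2^{c\sqrt n}$.*

*(c) For every real algebraic number $\alpha$ there is a stable rational $n\times n$ matrix that has a bounded $2n$-LI over $K$ iff $\alpha\in K$.*

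*Proof.* (a) A closed semialgebraic set is a finite union of sets $\{y: f_{l,i}(y)\ge0\text{ for all }i\}$ [5, Theorem 2.7.2]. Encode the union by
$$x_l\ge0,\qquad\sum_lx_l\ge1,\qquad x_lf_{l,i}(y)\ge0.$$
Scale the coefficients of the $f_{l,i}$ into $[-1,1]$ and treat them as further parameters. Apply Theorem 1, and then fix those parameters.

(b) Take the system $x_1=y_1^2$, $x_{i+1}=x_i^2$ for $i<k$, and $y_2\ge x_k$. Here $N=O(k)$ and $n=O(k^2)$. On $(0,1)^2$, the matrix $A(y)$ is similar to a B-matrix iff $y_2\ge y_1^{2^k}$.

Substitute $A(y)$ into the criterion. By Theorem 1(a) this does not increase degrees. The truth value is not locally constant at any point of the curve $y_2=y_1^{2^k}$ in $(0,1)^2$. So one of the resulting nonzero polynomials vanishes at infinitely many points of that curve. It is divisible by $y_2-y_1^{2^k}$, and has degree at least $2^k$.

(c) Scale $\alpha$ into $(-1,1)$ by a rational factor. Apply Theorem 1 to its minimal polynomial together with a rational isolating interval. ∎

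The invariants built in Lemma 3 have no slack. One might hope that the problem becomes easy once borderline instances are excluded. With a strict inequality, rationality indeed ceases to matter, because the set of $F$ with $\mu(FAF^{-1})<0$ is open. Hardness persists, however.

**Theorem 5.** *Given a stable rational $n\times n$ matrix $A$, put $\rho=\frac12n^{-66n}$. It is NP-hard to distinguish the following cases:*

*(i) $\mu(FAF^{-1})\le-\rho$ for some invertible rational $F$;*

*(ii) $\mu(FAF^{-1})>\rho$ for every invertible real $F$.*

*In particular, it is NP-hard to decide whether there are an invertible $F$ and a rate $r>0$ with $\|Fx(t)\|_\infty\le e^{-rt}\|Fx(0)\|_\infty$ along all trajectories.*

*Proof.* We reduce from graph 4-colorability, which is NP-complete [11]. For a graph on $\{1,\dots,N\}$, put $C_{jk}=0$ if $jk$ is an edge and $C_{jk}=1$ otherwise. Let $A=A_C-\rho I$.

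A proper coloring makes $C$ feasible in $\mathbb Q$, with unit vectors as the $\pi_j$. Lemmas 2 and 3 then give (i).

If (ii) fails, then $A_C$ is similar to a matrix satisfying (4) with $\delta=2\rho=M^{-66}$. Lemma 7 gives $\operatorname{meet}(D_j,D_k)\le C_{jk}+M^{-8}$. Lemma 6 applies with $\xi=M^{-8}$ and $\tau=1/(8M)$. For each vertex $j$ choose a cycle with $D_j$-mass at least $1/M$, and color $j$ by the class of that cycle. If the ends of an edge $jk$ had the same color, then $\operatorname{meet}(D_j,D_k)\ge M^{-2}>M^{-8}$, which is impossible. So the graph is 4-colorable. ∎

## 6 Conclusion

We showed that the existence of an invariant parallelotope for one stable linear system can express any bounded system of non-strict polynomial inequalities, over any subfield of the reals. This answers the question of [20] on matrices similar to a B-matrix in a negative sense. An exact semialgebraic criterion exists by quantifier elimination, but it must have very high degree, and evaluating any exact criterion is $\exists\mathbb R$-hard. For rational invariants, the recent solution of Hilbert's tenth problem over $\mathbb Q$ rules out an algorithm altogether.

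For verification tools, this means that a gap between an efficient sufficient condition and a necessary one is unavoidable unless $\mathrm P=\exists\mathbb R$. It remains open how well the least number of rows can be approximated in polynomial time, whether the strictly contracting problem of Theorem 5 is $\exists\mathbb R$-hard, and in which dimension the rational problem first becomes undecidable.

## References

1. Abate, A., Tiwari, A., Sastry, S.: Box invariance in biologically-inspired dynamical systems. Automatica 45 (2009)
2. Abrahamsen, M., Miltzow, T.: Dynamic toolbox for ETRINV. arXiv:1912.08674 (2019)
3. Bhargava, M., Burungale, A.: A Diophantine definition of $\mathbb Z$ in $\mathbb Q$. arXiv:2611.16130 (2026)
4. Blanchini, F., Miani, S.: Set-Theoretic Methods in Control. Birkhäuser (2008)
5. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
6. Borobia, A., Canogar, R.: The real nonnegative inverse eigenvalue problem is NP-hard. arXiv:1608.00931 (2016)
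7. Dmitriev, N., Dynkin, E.: On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat. 10 (1946)
8. Davis, M.: Hilbert's tenth problem is unsolvable. Amer. Math. Monthly 80 (1973)
9. Erdős, P., Turán, P.: On a problem of Sidon in additive number theory, and on some related problems. J. London Math. Soc. 16 (1941)
10. Fijalkow, N., Lefaucheux, E., Ohlmann, P., Ouaknine, J., Pouly, A., Worrell, J.: On the Monniaux problem in abstract interpretation. arXiv:1907.08257 (2019)
11. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
12. Kiendl, H., Adamy, J., Stelzner, P.: Vector norms as Lyapunov functions for linear systems. IEEE Trans. Automat. Control 37 (1992)
13. Kousoulidis, D., Forni, F.: Polyhedral Lyapunov functions with fixed complexity. In: IEEE CDC (2021)
14. Liu, Z.: The complexity of minimal positive realization. arXiv:2610.27962 (2026)
15. Mnëv, N.E.: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. Lecture Notes in Math. 1346 (1988)
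16. Monniaux, D.: On the decidability of the existence of polyhedral invariants in transition systems. arXiv:1709.04382 (2017)
17. Monniaux, D.: The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146 (2026)
18. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. 17 (1965)
19. OpenAI: Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math (2026)
20. Tiwari, A.: Linear invariants for linear systems. arXiv:2107.09642 (2021)
21. Torre-Mayo, J., Abril-Raymundo, M.R., Alarcia-Estévez, E., Marijuán, C., Pisonero, M.: The nonnegative inverse eigenvalue problem from the coefficients of the characteristic polynomial. EBL digraphs. Linear Algebra Appl. 426 (2007)
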